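\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cl}{\mathfrak{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}
\journal{}

\begin{document}
\begin{frontmatter}

\title{An exact threshold for the residual curves of resolvent methods for maximal comonotone inclusions in infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inertial methods for a maximal comonotone inclusion are known to produce residuals with $e_k=o(1/k)$ and $\sum ke_k^2<\infty$. We determine, in an infinite-dimensional Hilbert space, whether any resolvent method can do better. To every positive sequence $r=(r_k)$ we attach an explicit number $\Phi(r)$. If $\Phi(r)>R^2$, an inertial algorithm tuned to $r$ gets below the curve $r$ at some step, for every operator with a zero within distance $R$ of the starting point. If $\Phi(r)\le R^2$, every deterministic method stays on or above the curve at all steps for some such operator. For $\Phi(r)<R^2$ this extends to randomized methods, with probability arbitrarily close to one. We deduce the complete list of attainable estimates $\sum p_ke_k^2\le R^2$, with exact constants. For a constant resolvent index, a nonincreasing $r$ can be forced as an eventual lower bound, by one operator and against any given countable family of methods, if and only if $\sum kr_k^2<\infty$. The corresponding integral estimate for the second order dynamical system of Tan, Hu and Fang is also shown to be sharp.
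\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\Hs$ be a real Hilbert space and let $\A:\Hs\to2^{\Hs}$ be maximally $\rho$-comonotone. We study how fast the problem
\begin{equation}\label{problem}
\text{find }x^*\in\Hs\text{ such that }0\in\A(x^*)
\end{equation}
can be solved by evaluating the resolvents $J^{\A}_\eta=(Id+\eta\A)^{-1}$. Progress at a point $y$ is measured by the residual $\|\A_\eta y\|$, where $\A_\eta=(Id-J_\eta^{\A})/\eta$. Monotone inclusions ($\rho=0$), cocoercive equations and fixed point problems for nonexpansive maps are special cases.

For monotone operators the classical method is the proximal point algorithm \cite{Martinet,Rockafellar}. Br\'ezis and Lions \cite{BL} proved that it converges weakly when its indices satisfy $\sum\eta_k^2=\infty$. Kim \cite{Kim} added a momentum term and a correction term:
\begin{equation}\label{kim}
x_k=J^{\A}_\eta y_k,\qquad
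y_{k+1}=x_k+\theta_k(x_k-x_{k-1})+\theta_k(y_{k-1}-x_{k-1}),
\end{equation}
with $\theta_k=\frac{k-1}{k+1}$. He obtained $\|\A_\eta y_N\|\le R/(\eta N)$, where $R$ bounds the initial distance to a zero. Lieder \cite{Lieder} found the equivalent bound for Halpern's iteration. Park and Ryu \cite{PR} proved that no deterministic method improves on it, and Jang and Ryu \cite{JR} extended this to oracles that return derivatives. See \cite{YG,JSY} for further work on the fixed-horizon problem. In the lower bounds of \cite{PR,JR} the horizon $N$ is fixed first, and the operator depends on $N$.

On a fixed operator one can go faster. Continuing the study of vanishing damping in \cite{SBC,AP}, Tan, Hu and Fang \cite{THF} attached to \eqref{problem} the system
\begin{equation}\label{DS}
\ddot x(t)+\dot\mu(t)+\frac\alpha t\dot x(t)+\frac\beta t\mu(t)=0,\qquad \mu(t)=\A_\eta x(t).
\end{equation}
For $\alpha>\beta+1>2$ and $\eta>\max\{0,-2\rho\}$, their Theorems 4.1 and 5.1 give the rates $o(1/t)$ and $o(1/k)$ for \eqref{DS} and a discretization of it, together with
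\begin{equation}\label{known}
\int_{t_0}^{\infty}t\|\mu(t)\|^2dt<\infty,\qquad \sum_kk\|\A_\eta x_k\|^2<\infty .
\end{equation}
Maing\'e \cite{Mainge}, Bo\c t and Nguyen \cite{BN}, and Bo\c t, Chenchene and Fadili \cite{BCF} have results of the same kind for monotone operators and nonexpansive maps.

These results leave two questions. Is \eqref{known} the true limit, or does some other method decay faster on every operator? And which guarantees on the whole sequence of residuals, as opposed to its last term, can be attained, and with which constants? We answer both.

Let $e_k$ be the residual of a method in round $k$, where the index is at most $\eta_k>\max\{0,-\rho\}$, and put $\gamma_k=\eta_k+\rho$. For a finite or infinite positive sequence $r=(r_k)$, define
\begin{equation}\label{Phi}
\Phi(r)=\inf\Big\{\sum_k\frac{\gamma_k^2}{w_k}\ :\ w_k>0,\ \ w_1+\dots+w_k\le r_k^{-2}\ \text{ for all }k\Big\}.
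\end{equation}
For a finite sequence the infimum is read off from a greatest convex minorant. Suppose that $\dim\Hs=\infty$, and consider the operators with a zero within distance $R$ of the starting point. We prove the following.
\begin{itemize}
\item[(a)] Every deterministic method has $e_k\ge r_k$ for all $k$ on some such operator if and only if $\Phi(r)\le R^2$. When $\Phi(r)<R^2$, randomization does not help. Finitely many parallel evaluations per round are allowed (Theorem \ref{main}).
\item[(b)] For $p_k\ge0$, some method guarantees $\E\sum p_ke_k^2\le R^2$ if and only if the recursion $s_1=\gamma_1$, $s_{k+1}=\gamma_{k+1}+(s_k^2-p_k)^{1/2}$ never meets a negative radicand. One family of inertial algorithms, modeled on \eqref{kim}, attains all these guarantees. On a finite horizon it contains an exactly minimax method for every nonnegative, continuous, nondecreasing and quasiconcave function of the squared residuals (Theorems \ref{weights} and \ref{loss}).
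\item[(c)] Let the index be constant and $r$ nonincreasing. If $\sum kr_k^2=\infty$, one algorithm has $\liminf e_k/r_k=0$ on every operator with a zero. If $\sum kr_k^2<\infty$, then for any countable family of randomized methods there is one operator on which all of them have $e_k/r_k\to\infty$ almost surely. A matching lower bound holds for \eqref{DS}, whatever $\alpha$ and $\beta$ are (Theorems \ref{test} and \ref{flow}).
\end{itemize}
A constant curve in (a) gives back the exact bound of \cite{Kim,PR}, now for variable indices and for randomized and parallel methods. By (c), the summability estimates \eqref{known} mark the limit of acceleration on individual operators.

Several ingredients have precedents. The energy estimate uses the link between anchoring and momentum \cite{TD,BCF}, with a moving anchor as in \cite{YZ}. Inequality \eqref{knopp} below is a weighted form of Knopp's inequality \cite{Knopp}, proved by the classical telescoping argument. We hide directions by the resisting oracle of \cite{NY}, and against randomized methods we use the idea of a robust zero-chain \cite{CDHS}. Prescribed convergence curves were studied for GMRES in \cite{GPS}, and lower bounds on a fixed instance were studied in learning theory in \cite{AL}. The new points are the complementarity operator of Section \ref{sec:hard} and its exact duality with inertial algorithms.

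Section \ref{sec:pre} fixes the model and studies $\Phi$. Section \ref{sec:hard} builds the worst-case operators. Section \ref{sec:alg} analyzes the algorithm and proves (a) and (b), and Section \ref{sec:single} proves (c). Section \ref{sec:ex} computes some exact constants.

\section{Preliminaries}\label{sec:pre}

We use the notation of \cite{BC} and the following standard facts from that book. Every monotone operator has a maximally monotone extension. If $M$ is maximally monotone and $\lambda>0$, then for each $y$ exactly one $u$ satisfies $u\in M(y-\lambda u)$. This point $u=M_\lambda y$ is continuous in $(y,\lambda)$ and $\lambda^{-1}$-Lipschitz in $y$.

\begin{definition}[See \cite{BMW}]
Let $\rho\in\R$. An operator $\A$ is \emph{$\rho$-comonotone} if $\langle x-x',u-u'\rangle\ge\rho\|u-u'\|^2$ for all $(x,u),(x',u')\in\gra\A$. It is \emph{maximally} $\rho$-comonotone if no $\rho$-comonotone operator has a strictly larger graph.
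\end{definition}

\begin{proposition}\label{reduce}
The relation $\gra M=\{(x-\rho u,u):(x,u)\in\gra\A\}$ is a bijection between maximally $\rho$-comonotone operators $\A$ and maximally monotone operators $M$. It satisfies $\zer\A=\zer M$, and $\A_\eta=M_{\eta+\rho}$ for $\eta>\max\{0,-\rho\}$.
\end{proposition}

\begin{proof}
The map $(x,u)\mapsto(x-\rho u,u)$ is a bijection of $\Hs\times\Hs$ under which $\rho$-comonotone sets correspond to monotone sets. It fixes the pairs $(x,0)$. Finally, $u\in\A(y-\eta u)$ if and only if $u\in M(y-(\eta+\rho)u)$.
\end{proof}

Throughout, we fix $\rho\in\R$, a starting point $x_0$, and a horizon $N\in\{1,2,\dots,\infty\}$. Sequences are indexed by the integers $1\le k\le N$. We assume that
\begin{equation}\tag{H}\label{H}
\dim\Hs=\infty\qquad\text{and}\qquad \eta_k>\max\{0,-\rho\}\ \text{ for all }k,
\end{equation}
and we write
\[
\gamma_k=\eta_k+\rho>0,\qquad \sigma_k=\gamma_1+\dots+\gamma_k,\qquad W_k=w_1+\dots+w_k .
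\]
\emph{Constant index} means $\eta_k\equiv\eta$, and then $\gamma=\eta+\rho$. For $R>0$, let $\Cl(R)$ be the class of maximally $\rho$-comonotone operators having a zero $x^*$ with $\|x_0-x^*\|\le R$.

\begin{definition}\label{method}
A \emph{method} works in rounds. In round $k$ it selects a finite nonempty list of queries $(y,\eta)$, with $y\in\Hs$ and $\max\{0,-\rho\}<\eta\le\eta_k$. It then receives the answers $\A_\eta y$, or equivalently $J^{\A}_\eta y$. For a \emph{deterministic} method the list is an arbitrary function of the earlier answers. For a \emph{randomized} method it is a measurable function of these answers and of a random seed. The \emph{residual} $e_k$ is the smallest norm of an answer in round $k$.
\end{definition}

A point computed from the first $k-1$ rounds can be added to the list of round $k$. Lower bounds on $e_k$ therefore cover outputs that are never queried. For a constant index, $T=Id-2\gamma\A_\eta=2J^M_\gamma-Id$ ranges over all nonexpansive self-maps of $\Hs$, so our results also apply to fixed point residuals $\|y-Ty\|$.

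\begin{definition}\label{adm}
A sequence $p$ of nonnegative weights is \emph{admissible} if the recursion
\begin{equation}\label{rec}
s_1=\gamma_1,\qquad t_k=\sqrt{s_k^2-p_k},\qquad s_{k+1}=t_k+\gamma_{k+1}
\end{equation}
satisfies $p_k\le s_k^2$ for every $k$. The set of admissible sequences of finite length $n$ is denoted by $\Pi_n$.
\end{definition}

\begin{lemma}\label{convex}
The set $\Pi_n$ is compact and convex. If $0\le p'\le p\in\Pi_n$, then $p'\in\Pi_n$.
\end{lemma}

\begin{proof}
Put $S_k(p)=s_k^2$. Then $S_{k+1}=f_k(S_k-p_k)$, where $f_k(u)=(\gamma_{k+1}+\sqrt u)^2$ is continuous, increasing and concave on $[0,\infty)$. Continuity and the bound $p_k\le\sigma_k^2$ give compactness. Monotonicity gives the last assertion. For $p,p'\in\Pi_n$ and $\lambda\in[0,1]$, induction on $k$ gives
\[
S_k(\lambda p+(1-\lambda)p')\ge\lambda S_k(p)+(1-\lambda)S_k(p')\ge\lambda p_k+(1-\lambda)p_k',
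\]
which proves convexity.
\end{proof}

The function $\Phi$ is nondecreasing in each $r_k$, and $\Phi(\lambda r)=\lambda^2\Phi(r)$ for $\lambda>0$. The next lemma computes it.

\begin{lemma}\label{dual}
Let $r$ be a positive sequence.
\begin{itemize}
\item[(i)] If $p$ is admissible, $w$ is positive and $n\le N$ is finite, then
\begin{equation}\label{knopp}
\sum_{k\le n}\frac{p_k}{W_k}\le\sum_{k\le n}\frac{\gamma_k^2}{w_k}.
\end{equation}
Consequently $\sum_kp_kr_k^2\le\Phi(r)$.
\item[(ii)] Let $N<\infty$. Let $K$ be the greatest convex function on $[0,\sigma_N]$ with $K(0)\le0$ and $K(\sigma_k)\le r_k^{-2}$ for all $k$. Define $w$ by $W_k=K(\sigma_k)$, and put
\begin{equation}\label{opt}
c_k=\frac{\gamma_k}{w_k},\qquad c_{N+1}=0,\qquad p_k=(c_k^2-c_{k+1}^2)W_k^2 .
\end{equation}
Then $p$ is admissible, with $s_k=c_kW_k$, and
\[
\Phi(r)=\sum_k\frac{\gamma_k^2}{w_k}=\sum_kp_kr_k^2=\max_{p'\in\Pi_N}\sum_kp_k'r_k^2 .
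\]
\item[(iii)] If $N=\infty$, then $\Phi(r)=\sup_n\Phi(r_1,\dots,r_n)$, and the infimum in \eqref{Phi} is attained whenever it is finite.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $(p_1+t_1^2)/W_1=\gamma_1^2/w_1$. For $k\ge2$, the Cauchy--Schwarz inequality gives
\[
\frac{p_k+t_k^2}{W_k}=\frac{(t_{k-1}+\gamma_k)^2}{W_{k-1}+w_k}\le\frac{t_{k-1}^2}{W_{k-1}}+\frac{\gamma_k^2}{w_k}.
\]
Summation yields \eqref{knopp}. If $w$ is feasible in \eqref{Phi}, then $r_k^2\le1/W_k$, and the second assertion follows.

(ii) The graph of $K$ is the lower boundary of the convex hull of $(0,0)$ and the points $(\sigma_k,r_k^{-2})$. Hence $K(0)=0$, and the slopes $w_k/\gamma_k$ are positive and nondecreasing. Moreover $W_k=r_k^{-2}$ whenever $c_k>c_{k+1}$, which includes $k=N$.

Put $s_k=c_kW_k$ and $t_k=c_{k+1}W_k$. Then $s_1=\gamma_1$ and $p_k=s_k^2-t_k^2\ge0$. For $k<N$ we have $s_{k+1}=c_{k+1}(W_k+w_{k+1})=t_k+\gamma_{k+1}$. Thus $p$ is admissible. Summation by parts gives
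\[
\sum_kp_kr_k^2=\sum_k(c_k^2-c_{k+1}^2)W_k=\sum_kc_k^2w_k=\sum_k\frac{\gamma_k^2}{w_k}\ge\Phi(r),
\]
and (i) supplies the reverse inequality.

(iii) Let $S$ be the supremum. Restricting feasible sequences shows that $S\le\Phi(r)$. If $S<\infty$, the minimizers $w^{(n)}$ from (ii) satisfy $\gamma_k^2/S\le w_k^{(n)}\le r_k^{-2}$ for $k\le n$. A subsequence converges in each coordinate to a feasible $w$, and Fatou's lemma gives $\sum_k\gamma_k^2/w_k\le S$.
\end{proof}

\begin{lemma}\label{compare}
The weights $\bar p_k=\gamma_k(2\sigma_k+\gamma_k)/4$ are admissible. If $r$ is positive and nonincreasing, then
\[
\frac12\sum_k\gamma_k\sigma_kr_k^2\le\Phi(r)\le2\sum_k\gamma_k\sigma_kr_k^2 .
\]
\end{lemma}

\begin{proof}
For $\bar p$, the recursion \eqref{rec} is solved by $s_k=(\sigma_k+\gamma_k)/2$ and $t_k=\sigma_k/2$. Lemma \ref{dual}(i) then gives the left inequality. For any admissible $p$, inequality \eqref{knopp} with $w_k=\gamma_k$ gives
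\[
\sum_{k\le n}p_k\le\sigma_n\sum_{k\le n}\frac{p_k}{\sigma_k}\le\sigma_n^2\le2\sum_{k\le n}\gamma_k\sigma_k\qquad\text{for all }n.
\]
Since $r$ is nonincreasing, summation by parts yields $\sum_{k\le n}p_kr_k^2\le2\sum_{k\le n}\gamma_k\sigma_kr_k^2$. Now apply Lemma \ref{dual}(ii) and (iii).
\end{proof}

\begin{lemma}\label{slack}
Let $(r_k)_{k\ge1}$ be positive and nonincreasing with $\sum kr_k^2<\infty$, and let $\delta>0$. There is a positive sequence $w$ such that $\sum1/w_j<\delta$, $w_j=O(j^2)$, and $r_k^2W_{mk}\to0$ as $k\to\infty$ for every integer $m\ge1$.
\end{lemma}

\begin{proof}
Lemma \ref{compare} with $\gamma_k\equiv1$ provides a positive sequence $w^0$ with $\sum1/w^0_j<\infty$ whose partial sums satisfy $r_k^2W_k^0\le1$. The numbers
\[
u_j=\frac1{j^2}+\sum_{m\ge1}\frac{1}{m2^m\,w^0_{\lceil j/m\rceil}}
\]
have sum $\sum j^{-2}+\sum1/w_j^0<\infty$. Choose $1\le\ell_j\to\infty$ with $\sum\ell_ju_j<\infty$. Set $w_j=C/(\ell_ju_j)$, with $C$ so large that $\sum1/w_j<\delta$. Then $w_j\le Cj^2$ and $w_j\le Cm2^mw^0_{\lceil j/m\rceil}/\ell_j$. Since $W_k^0\to\infty$, the last bound gives $W_{mk}=o(W^0_k)$.
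\end{proof}

\section{Existence of worst-case operators}\label{sec:hard}

By a translation we may take $x_0=0$ in this section. Fix a positive sequence $w$ with
\[
D^2:=\sum_k\frac{\gamma_k^2}{w_k}<\infty,
\]
a number $\epsilon\ge0$, and an orthonormal sequence $(v_k)$. Put
\[
b_k=\sqrt{w_k},\qquad d_k=\gamma_k/b_k,\qquad\tau_k=3^{-k}\epsilon .
\]
For a finitely supported real sequence $\xi$, define
\begin{equation}\label{P}
P_i(\xi)=d_i\Big(\sum_{j<i}b_j\xi_j-1-2\tau_i\Big)-b_i\sum_{j>i}d_j\xi_j .
\end{equation}
The linear part of $P$ is skew-symmetric. Let $\Gamma$ be the set of pairs $(x,\sum_j\xi_jv_j)$ such that $\xi\ge0$ is finitely supported and
\[
\langle x,v_i\rangle\le P_i(\xi)\ \text{ for all }i,\quad\text{with equality whenever }\xi_i>0 .
\]

The set $\Gamma$ is monotone. Indeed, let $(x,g),(x',g')\in\Gamma$ have coefficients $\xi,\xi'$. The slacks $\zeta_i=P_i(\xi)-\langle x,v_i\rangle$ satisfy $\zeta_i\ge0$ and $\zeta_i\xi_i=0$, and likewise for $\zeta'$. Skew-symmetry gives
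\[
\langle x-x',g-g'\rangle=-\sum_i(\zeta_i-\zeta_i')(\xi_i-\xi_i')=\sum_i(\zeta_i\xi_i'+\zeta_i'\xi_i)\ge0 .
\]
Also $\Gamma$ contains $(x^*,0)$, where $x^*=-\sum_i(1+2\tau_i)d_iv_i$ has norm at most $(1+\epsilon)D$. Let $M$ be a maximally monotone extension of $\Gamma$, and let $\A$ correspond to $M$ as in Proposition \ref{reduce}. Then
\begin{equation}\label{inclass}
\A\in\Cl((1+\epsilon)D).
\end{equation}

Given $k$, $y\in\Hs$ and $\lambda>0$, consider the problem of finding $\xi\ge0$, supported in $\{1,\dots,k\}$, such that
\begin{equation}\label{LCP}
P_i(\xi)+\lambda\xi_i\ge\langle y,v_i\rangle\ \text{ for }i\le k,\quad\text{with equality whenever }\xi_i>0 .
\end{equation}
It reads $(\langle y,v_i\rangle)_{i\le k}\in\lambda\xi+B\xi$, where $B$ is the sum of an affine monotone map on $\R^k$ and the normal cone of $\R^k_+$. Since $B$ is maximally monotone, there is a unique solution, and it is continuous in $(y,\lambda)$. Write $O_k(y,\lambda)=\sum_{j\le k}\xi_jv_j$. The map $O_k$ does not depend on $v_j$ or $w_j$ for $j>k$.

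\begin{lemma}\label{chain}
Let $0<\lambda\le\gamma_k$, and suppose that $|\langle y,v_i\rangle|\le d_i\tau_i$ for all $i\ge k$. Then the solution of \eqref{LCP} satisfies $\sum_{j\le k}b_j\xi_j\ge1$, and
\[
M_\lambda y=O_k(y,\lambda),\qquad\|M_\lambda y\|\ge W_k^{-1/2}.
\]
\end{lemma}

\begin{proof}
Since $\lambda\xi_k\le\gamma_k\xi_k=d_kb_k\xi_k$, row $k$ of \eqref{LCP} gives
\[
d_k\Big(\sum_{j\le k}b_j\xi_j-1-2\tau_k\Big)\ge-d_k\tau_k .
\]
That is, $\sum_{j\le k}b_j\xi_j\ge1+\tau_k$. For $i>k$ we have $\tau_k\ge3\tau_i$, and hence
\[
P_i(\xi)\ge d_i(\tau_k-2\tau_i)\ge d_i\tau_i\ge\langle y,v_i\rangle .
\]
Together with \eqref{LCP}, this shows that $g=O_k(y,\lambda)$ satisfies $(y-\lambda g,g)\in\Gamma$. Therefore $g=M_\lambda y$. By the Cauchy--Schwarz inequality, $1\le W_k^{1/2}\|g\|$.
\end{proof}

\begin{theorem}\label{lower}
Under \eqref{H}, let $w$ be positive with $D^2=\sum_k\gamma_k^2/w_k<\infty$.
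\begin{itemize}
\item[(i)] For every deterministic method there is $\A\in\Cl(D)$ on which $e_k\ge W_k^{-1/2}$ for all $k$.
\item[(ii)] Let $R>D$ and $\delta>0$. For every randomized method there is $\A\in\Cl(R)$ on which, with probability at least $1-\delta$, $e_k\ge W_k^{-1/2}$ for all $k$.
\item[(iii)] Let $R>D$ and $N=\infty$, and let the index be constant. For every countable family of methods there is one $\A\in\Cl(R)$ on which each of them satisfies, almost surely, $e_k\ge W_{2k}^{-1/2}$ for all large $k$.
\end{itemize}
\end{theorem}

\begin{proof}
We choose the vectors $v_k$ one at a time. In the \emph{simulated run} of a method, a query $(y,\eta)$ of round $k$ is answered by $O_k(y,\eta+\rho)$. The queries of rounds $1,\dots,k$ of this run are determined by the seed and by $v_1,\dots,v_{k-1}$.

(i) Take $\epsilon=0$. Let $v_k$ be a unit vector orthogonal to $v_1,\dots,v_{k-1}$ and to the finitely many points queried in rounds $1,\dots,k$ of the simulated run. Every query of round $k$ then satisfies the hypothesis of Lemma \ref{chain}. By induction on $k$, the run on $\A$ coincides with the simulated run. The lemma and \eqref{inclass} give the claim.

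(ii) Take $\epsilon>0$ with $(1+\epsilon)D\le R$, and fix an infinite orthonormal sequence $(f_n)$. Suppose that $v_1,\dots,v_{k-1}$ have been chosen from it. Let $Y_k$ be the random finite set of points queried in rounds $1,\dots,k$ of the simulated run. By Bessel's inequality, $\max_{y\in Y_k}|\langle y,f_n\rangle|\to0$ as $n\to\infty$ for every seed, hence in probability. So we can take for $v_k$ an unused $f_n$ with
\[
\mathbb P\Big(\max_{y\in Y_k}|\langle y,v_k\rangle|>d_k\tau_k\Big)\le2^{-k}\delta .
\]
Outside the union of these events, every query of round $k$ satisfies the hypothesis of Lemma \ref{chain}, for every $k$. We conclude as in (i).

(iii) Take $\epsilon$ and $(f_n)$ as in (ii), and number the methods. In the \emph{$m$-simulated run}, round $k$ is answered by $O_{k+m}$. For $j>m$, its queries in rounds $1,\dots,j-m$ are determined by the seed and by $v_1,\dots,v_{j-1}$. Let $Y_{l,m,j}$ be the set of these points for method $l$. As in (ii), we can choose $v_j$ so that
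\[
\mathbb P\Big(\max_{y\in Y_{l,m,j}}|\langle y,v_j\rangle|>d_j\tau_j\Big)\le2^{-j}
\]
for the finitely many pairs $(l,m)$ with $1\le l\le m<j$.

Fix $l$ and $m\ge l$. With probability at least $1-2^{-m}$, none of these events with $j>m$ occurs. In that case every query of round $k$ satisfies the hypothesis of Lemma \ref{chain} with $k+m$ in place of $k$, because $\gamma_{k+m}=\gamma_k$. The run on $\A$ is then the $m$-simulated run, and $e_k\ge W_{k+m}^{-1/2}\ge W_{2k}^{-1/2}$ for $k\ge m$. The operator depends on neither $l$ nor $m$, so letting $m\to\infty$ finishes the proof.
\end{proof}

\begin{remark}
For a deterministic method with one query per round and $N<\infty$, the proof of (i) only needs $\dim\Hs\ge2N$.
\end{remark}

\section{A discrete algorithm and its optimality}\label{sec:alg}

Let $p$ be admissible and let $s_k$ be given by \eqref{rec}. Starting from $y_1=x_0$ and $g_0=0$, define
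\begin{equation}\label{alg}
\left\{
\begin{aligned}
g_k&=\A_{\eta_k}y_k,\qquad x_k=y_k-\gamma_kg_k,\\
y_{k+1}&=x_k+\frac{\gamma_{k+1}(s_k-\gamma_k)}{s_{k+1}}\Big(\frac{x_k-x_{k-1}}{\gamma_k}+g_{k-1}\Big).
\end{aligned}\right.
\end{equation}
This deterministic method evaluates one resolvent per round, and $e_k=\|g_k\|$. For $\rho=0$ and a constant index it is \eqref{kim} with $\theta_k=(s_k-\gamma)/s_{k+1}$. Kim's coefficients correspond to $p=0$.

\begin{theorem}\label{energy}
Let $\Hs$ be any real Hilbert space, let $\A$ be maximally $\rho$-comonotone, and let $\eta_k>\max\{0,-\rho\}$. For admissible $p$, algorithm \eqref{alg} satisfies
\[
\sum_{j<k}p_j\|g_j\|^2+s_k^2\|g_k\|^2\le\|x_0-x^*\|^2
\]
for all $k$ and all $x^*\in\zer\A$. In particular, $\sum_kp_k\|g_k\|^2\le\|x_0-x^*\|^2$.
\end{theorem}

\begin{proof}
Let $M$ be as in Proposition \ref{reduce}, so that $g_k\in Mx_k$ and $0\in Mx^*$. Set
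\[
q_k=(s_k-\gamma_k)\Big(\frac{x_k-x_{k-1}}{\gamma_k}+g_{k-1}\Big),\qquad a_k=x_k+q_k+s_kg_k .
\]
Then $q_1=0$ and $a_1=x_0$. With $h_k=q_k/s_{k+1}$, the algorithm gives
\begin{equation}\label{step}
x_{k+1}-x_k=\gamma_{k+1}(h_k-g_{k+1}),\qquad q_{k+1}=t_k(h_k-g_{k+1}+g_k).
\end{equation}

\emph{Step 1.} By \eqref{step},
\[
\langle g_{k+1},q_{k+1}\rangle
=\frac{t_k}{\gamma_{k+1}}\langle g_{k+1}-g_k,x_{k+1}-x_k\rangle+\frac{t_k}{s_{k+1}}\langle g_k,q_k\rangle .
\]
Monotonicity of $M$ and induction give $\langle g_k,q_k\rangle\ge0$ for all $k$. Since also $\langle g_k,x_k-x^*\rangle\ge0$, we obtain
\begin{equation}\label{anchor}
\langle g_k,a_k-x^*\rangle\ge s_k\|g_k\|^2 .
\end{equation}

\emph{Step 2.} From \eqref{step} and $s_{k+1}=t_k+\gamma_{k+1}$ we get
\[
a_{k+1}=x_k+q_k+t_kg_k=a_k-(s_k-t_k)g_k .
\]
As $s_k\ge t_k$, inequality \eqref{anchor} yields
\begin{align*}
\|a_{k+1}-x^*\|^2&\le\|a_k-x^*\|^2-\big(2(s_k-t_k)s_k-(s_k-t_k)^2\big)\|g_k\|^2\\
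&=\|a_k-x^*\|^2-p_k\|g_k\|^2 .
\end{align*}
Sum these inequalities and use $s_k\|g_k\|\le\|a_k-x^*\|$, which also follows from \eqref{anchor}. The last assertion holds because $p_k\le s_k^2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Under \eqref{H}, let $r$ be a finite or infinite positive sequence and let $R>0$.
\begin{itemize}
\item[(i)] If $\Phi(r)>R^2$, there are admissible weights and a finite $n\le N$ such that, for every $\A\in\Cl(R)$, algorithm \eqref{alg} has $e_k<r_k$ for some $k\le n$.
\item[(ii)] If $\Phi(r)\le R^2$, then for every deterministic method there is $\A\in\Cl(R)$ on which $e_k\ge r_k$ for all $k$.
\item[(iii)] If $\Phi(r)<R^2$ and $\delta>0$, then for every randomized method there is $\A\in\Cl(R)$ on which, with probability at least $1-\delta$, $e_k\ge r_k$ for all $k$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{dual} there is a finite $n$ with $\Phi(r_1,\dots,r_n)>R^2$. The weights \eqref{opt} for this horizon, extended by zeros, are admissible and satisfy $\sum_{k\le n}p_kr_k^2>R^2$. Theorem \ref{energy} gives $\sum_{k\le n}p_ke_k^2\le R^2$. Hence $e_k<r_k$ for some $k\le n$.

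(ii), (iii) By Lemma \ref{dual}, the infimum in \eqref{Phi} is attained at some $w$. Then $D^2=\Phi(r)$ and $W_k^{-1/2}\ge r_k$, so Theorem \ref{lower} applies.
\end{proof}

\begin{theorem}\label{weights}
Under \eqref{H}, let $p$ be a finite or infinite nonnegative sequence and let $R>0$. Some deterministic or randomized method satisfies
\[
\E\sum_kp_ke_k^2\le R^2\qquad\text{for all }\A\in\Cl(R)
\]
if and only if $p$ is admissible. In that case \eqref{alg} is such a method.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{energy}. For necessity, fix a finite $n\le N$, restrict $p$ to its first $n$ terms, and put $h(u)=\max_{p'\in\Pi_n}\langle p',u\rangle$ for $u\in\R^n$. For positive $u$, Lemma \ref{dual} gives $h(u)=\Phi(\sqrt{u_1},\dots,\sqrt{u_n})$. If $h(u)<R^2$, Theorem \ref{main} shows that $(1-\delta)\langle p,u\rangle\le R^2$ for every $\delta>0$. By homogeneity and continuity, $\langle p,u\rangle\le h(u)$ for all $u\ge0$.

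Now let $u\in\R^n$ have positive part $u^+$. The last assertion of Lemma \ref{convex} gives $h(u^+)=h(u)$. Hence $\langle p,u\rangle\le\langle p,u^+\rangle\le h(u)$. Since $\Pi_n$ is compact and convex, $p\in\Pi_n$. As $n$ was arbitrary, $p$ is admissible.
\end{proof}

\begin{theorem}\label{loss}
Under \eqref{H}, let $N<\infty$ and $R>0$. Let $F:\R_+^N\to\R_+$ be continuous, nondecreasing in each variable and quasiconcave. Then
\[
\inf_{\rm methods}\ \sup_{\A\in\Cl(R)}\E F(e_1^2,\dots,e_N^2)=\sup_{r>0,\ \Phi(r)\le R^2}F(r_1^2,\dots,r_N^2),
\]
and the infimum is attained by \eqref{alg} for some $p\in\Pi_N$.
\end{theorem}

\begin{proof}
Let $V$ be the right-hand side. It is finite because $\bar p_kr_k^2\le\Phi(r)$. Apply Theorem \ref{main} to $\lambda r$, and let $\lambda\uparrow1$ and $\delta\downarrow0$. This shows that the left-hand side is at least $V$.

The set $C=\{u\in\R_+^N:F(u)>V\}$ is convex, and we may assume that it is nonempty. We claim that $\max_{p\in\Pi_N}\langle p,u\rangle\ge R^2$ for $u\in C$. Otherwise Lemma \ref{dual} shows that $r_k=\sqrt{u_k+\delta}$ satisfies $\Phi(r)\le R^2$ for small $\delta>0$, and then $F(u)\le V$.

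For a bilinear function on a product of two convex sets, one of which is compact, the infimum and the supremum can be interchanged \cite{Sion}. By Lemma \ref{convex}, there is thus one $p\in\Pi_N$ with $\langle p,u\rangle\ge R^2$ for all $u\in C$. Run \eqref{alg} with this $p$ on any $\A\in\Cl(R)$, and let $u=(e_k^2)_k$. Then $\langle p,u\rangle\le R^2$. If $u$ belonged to $C$, continuity would give $\lambda u\in C$ for some $\lambda\in(0,1)$, although $\langle p,\lambda u\rangle<R^2$. Therefore $F(u)\le V$.
\end{proof}

\begin{remark}\label{universal}
The weights in Theorem \ref{main}(i) depend on $r$. This dependence can be removed at the price of a factor $2$ in $R$. With the weights $\bar p$, Theorem \ref{energy} gives
\begin{equation}\label{two}
\sum_k\gamma_k\sigma_ke_k^2\le2R^2\qquad\text{on }\Cl(R).
\end{equation}
By Lemma \ref{compare}, this single algorithm gets below every nonincreasing curve with $\Phi(r)>4R^2$.

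Some price must be paid: no deterministic method satisfies $\Phi(e_1,e_2,e_3)\le\dist(x_0,\zer\A)^2$ whenever these residuals are positive. We check this for $\gamma_k\equiv1$. Take $x_0=0$, $N=3$ and $w=(1,2,w_3)$ with $w_3>2$, and let $\A$ be the operator of Theorem \ref{lower}(i). The weights \eqref{opt} for $r_k=W_k^{-1/2}$ are positive, and such a method would have
\[
D^2=\sum_k\frac{p_k}{W_k}\le\sum_kp_ke_k^2\le\Phi(e_1,e_2,e_3)\le D^2 .
\]
So $e_3^2=1/W_3$. By equality in the Cauchy--Schwarz step of Lemma \ref{chain}, some query $(y,\eta)$ of round $3$ has $\xi_j=b_j/W_3$ for $j\le3$. The first row of \eqref{LCP} then reads $\langle y,v_1\rangle=-1-(2-\lambda)/W_3$, where $\lambda=\eta+\rho\le1$. But $v_1$ and the finite list of round $3$ do not depend on $w_3$, so this cannot hold for every $w_3>2$.
\end{remark}

\section{Convergence analysis on a single operator}\label{sec:single}

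In this section $N=\infty$ and the index is constant. We show that both estimates in \eqref{known} are sharp.

\begin{theorem}\label{test}
Under \eqref{H} with a constant index, let $(r_k)_{k\ge1}$ be positive and nonincreasing.
\begin{itemize}
\item[(i)] If $\sum kr_k^2=\infty$, then algorithm \eqref{alg} with the weights $\bar p$ satisfies $\liminf e_k/r_k=0$ for every maximally $\rho$-comonotone operator with a zero.
\item[(ii)] If $\sum kr_k^2<\infty$, then for every $R>0$ and every countable family of deterministic or randomized methods there is one $\A\in\Cl(R)$ on which each of them satisfies $e_k/r_k\to\infty$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{two}. For (ii), take $w$ from Lemma \ref{slack} with $\delta=R^2/\gamma^2$, so that $D<R$. On the operator of Theorem \ref{lower}(iii), each method almost surely has $e_k^2/r_k^2\ge(r_k^2W_{2k})^{-1}$ for large $k$. The right-hand side tends to infinity.
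\end{proof}

\begin{remark}\label{littleo}
The curve $1/(k\sqrt{\log(k+1)})$ can thus be undercut infinitely often on every operator with a zero. This fails for every method once the power $1/2$ of the logarithm is increased. In particular, no method has $\sum e_k<\infty$ on all such operators.

Nor can $o(1/k)$ be replaced by $O(\epsilon_k/k)$ for any fixed positive sequence $\epsilon_k\to0$. Choose $k_1<k_2<\cdots$ with $\sum_i\epsilon_{k_i}^2<\infty$, and put $r_k^2=\sum_{i:\,k_i\ge k}\epsilon_{k_i}^2/k_i^2$. Then $\sum kr_k^2\le\sum_i\epsilon_{k_i}^2$, and Theorem \ref{test}(ii) gives an operator on which $\limsup ke_k/\epsilon_k=\infty$ almost surely.
\end{remark}

\begin{remark}
The algorithm of \cite{THF} is a method with constant index $\eta+1$, since its iterates satisfy $\A_\eta x_{k+1}=\A_{\eta+1}y_k$. By \eqref{known} it also has property (i). Theorem \ref{test} shows that it is optimal in this sense among all resolvent methods.
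\end{remark}

We turn to continuous time and allow more general coefficients than in \eqref{DS}:
\begin{equation}\label{gen}
\left\{
\begin{aligned}
&\ddot x(t)+\kappa\dot\mu(t)+\phi(t)\dot x(t)+\psi(t)\mu(t)=0,\qquad\mu(t)=\A_\eta x(t),\\
&x(t_0)=x_0,\qquad\dot x(t_0)=u_0 .
\end{aligned}\right.
\end{equation}
Solutions are strong solutions: $x$ and $\dot x$ are locally absolutely continuous, and the equation holds almost everywhere.

\begin{theorem}\label{flow}
Under \eqref{H} with a constant index, let $R>0$, $t_0>0$ and $u_0\in\Hs$. Let $r:[t_0,\infty)\to(0,\infty)$ be nonincreasing with $\int_{t_0}^\infty t\,r(t)^2dt<\infty$. There is $\A\in\Cl(R)$ such that, for all $\kappa\in\R$ and all bounded continuous $\phi,\psi:[t_0,\infty)\to\R$, the solution of \eqref{gen} satisfies
\[
\lim_{t\to\infty}\frac{\|\mu(t)\|}{r(t)}=\infty .
\]
\end{theorem}

\begin{proof}
Take $x_0=0$. The numbers $r_k=r(\max\{k,t_0\})$ satisfy $\sum kr_k^2<\infty$. Take $w$ from Lemma \ref{slack} with $\delta=R^2/\gamma^2$. Build $\A\in\Cl(R)$ as in Section \ref{sec:hard}, with $\epsilon=0$ and all $v_j$ orthogonal to $u_0$. Put $E_n=\operatorname{span}\{u_0,v_1,\dots,v_n\}$ for $n\ge0$. By Lemma \ref{chain},
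\begin{equation}\label{En}
y\in E_n\quad\Longrightarrow\quad\A_\eta y\in E_{n+1}\ \text{ and }\ \|\A_\eta y\|\ge W_{n+1}^{-1/2}.
\end{equation}

With $\nu=\dot x+\kappa\mu$ and $Z=(x,\nu)$, system \eqref{gen} becomes $\dot Z=G(t,Z)$, where
\[
G(t,x,\nu)=\big(\nu-\kappa\A_\eta x,\ -\phi(t)\nu+(\kappa\phi(t)-\psi(t))\A_\eta x\big).
\]
The map $G(t,\cdot)$ is $L$-Lipschitz for some $L>0$ independent of $t$, and $G(\cdot,Z(t_0))$ is bounded. So there is a unique global solution. It is the limit of the Picard iterates $Z^n$, starting from $Z^0\equiv Z(t_0)$, and
\[
\|Z^j(t)-Z^{j-1}(t)\|\le C\frac{(Lt)^j}{j!}
\]
with $C$ independent of $j$ and $t$. The right-hand side is at most $C2^{-j}$ when $j\ge6Lt$. Hence $\|Z(t)-Z^n(t)\|\le C2^{-n}$ for $n\ge6Lt$.

By \eqref{En} and induction, $Z^n(t)\in E_{n+1}\times E_{n+1}$. Using \eqref{En} again, together with the Lipschitz continuity of $\A_\eta$, we get
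\[
\|\mu(t)\|\ge W_{n+2}^{-1/2}-C\gamma^{-1}2^{-n}\qquad(n\ge6Lt).
\]
Fix an integer $m>6L$, and take $k=\lfloor t\rfloor$ and $n=mk-2$. Then $n\ge6Lt$ for large $t$. Since $W_j=O(j^3)$, we obtain $\|\mu(t)\|\ge\frac12W_{mk}^{-1/2}$ for large $t$. Finally, $r(t)\le r_k$ and $r_k^2W_{mk}\to0$.
\end{proof}

\section{Examples}\label{sec:ex}

We keep assumption \eqref{H}. For a finite positive sequence $r$, Theorem \ref{loss} with $F(u)=\min_k\sqrt{u_k}/r_k$ gives
\begin{equation}\label{value}
\min_{\rm methods}\ \sup_{\A\in\Cl(R)}\E\min_{k\le N}\frac{e_k}{r_k}=\frac{R}{\sqrt{\Phi(r)}} .
\end{equation}

\begin{example}
Let $r_k\equiv1$. Then $K(\sigma)=\sigma/\sigma_N$ and $\Phi(r)=\sigma_N^2$. The exact minimax residual after $N$ rounds is therefore
\[
\frac{R}{(\eta_1+\rho)+\dots+(\eta_N+\rho)},
\]
also among randomized and parallel methods. Algorithm \eqref{alg} with $p=0$ has $s_k=\sigma_k$, so it attains this value at its last iterate for every $N$.

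If $\sigma_\infty=\sum_k\gamma_k<\infty$, then Theorem \ref{main}(ii) applies to the infinite curve $r_k\equiv R/\sigma_\infty$. Hence some deterministic method has $e_k\to0$ for every operator with a zero if and only if $\sum_k(\eta_k+\rho)=\infty$. For $\rho=0$ this is weaker than the Br\'ezis--Lions condition $\sum\eta_k^2=\infty$ for the proximal point algorithm.
\end{example}

\begin{example}
Let the index be constant and $r_k=1/k$. Then $W_k=k^2$ and $w_k=2k-1$, so \eqref{value} becomes
\[
\min_{\rm methods}\ \sup_{\A\in\Cl(R)}\E\min_{k\le N}ke_k
=\frac R\gamma\Big(1+\frac13+\dots+\frac1{2N-1}\Big)^{-1/2}.
\]
This is an exact finite-time form of the improvement from $O(1/k)$ to $o(1/k)$. The optimal parameters $s_k=\gamma k^2/(2k-1)$ do not involve $N$, so one algorithm is optimal for all horizons. For $\rho=0$ it is \eqref{kim} with
\[
\theta_k=\frac{2k+1}{2k-1}\Big(\frac{k-1}{k+1}\Big)^2 .
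\]
\end{example}

\begin{example}
Let the index be constant and $N=\infty$. The weights $\bar p$ give $(s_k-\gamma)/s_{k+1}=(k-1)/(k+2)$, which is Nesterov's coefficient. Estimate \eqref{two} reads
\[
\sum_{k\ge1}ke_k^2\le\frac{2R^2}{\gamma^2}.
\]
No method attains a constant smaller than $2$. By Theorem \ref{weights} and scaling, it suffices to show that, for $\gamma=1$, the weights $p_k=ck$ are admissible only if $c\le1/2$. For such weights \eqref{rec} gives $s_{k+1}-s_k\le1-ck/(2s_k)$. Let $\ell=\limsup s_k/k\in[0,1]$. Averaging the increments yields $\ell\le1-c/(2\ell')$ for every $\ell'>\ell$. Hence $c\le2\ell(1-\ell)\le1/2$.
\end{example}

\section{Concluding remarks}

In an infinite-dimensional Hilbert space, the residual curves that can be forced on every deterministic resolvent method for \eqref{problem} are exactly those with $\Phi(r)\le R^2$. Inertial algorithms with a correction term get below every other curve, and they attain every weighted square-sum estimate that any method can attain. The estimates \eqref{known}, which arise in \cite{THF} from a particular Lyapunov function, are thus intrinsic to the problem.

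Our results concern residuals, and we make no claim about the convergence of the iterates of \eqref{alg}. We have not determined the least factor in $R$ that a single deterministic method must lose against all nonincreasing curves. Remark \ref{universal} shows that it is at most $2$.

\end{document}
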